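# Efficiency and exact multiple robustness rates for structural nested models in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (2018) studied continuous-time structural nested mean models (SNMMs) in which treatment shifts the conditional distribution of the outcome. That paper proposed an efficient score and an estimator said to be unbiased whatever the censoring model. We show that the score is not efficient in that model and that the robustness claim fails, and we replace both by sharp results. First, we derive the efficiency bound under dependent censoring. Under proportional hazards models for treatment and censoring, we attain it with no model for the outcome. Second, we determine the minimax rate as a function of the errors in the treatment, censoring and outcome models, for every outcome density comparable to a log-concave one. The rate is attained without knowledge of the density, and it can be polynomially faster than the doubly robust product rate. Within this class, uniformly consistent estimation with all three models wrong is possible exactly when one tail of the outcome is lighter than every exponential.

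## 1 Introduction

### 1.1 Causal inference with time-varying confounding

In an observational cohort, a patient's changing prognosis affects both the start of treatment and dropout. Structural nested models (Robins, 1994) subtract a modelled treatment effect from the outcome and require that the remainder be unrelated to treatment decisions, given the past. Estimation relies on working models for treatment, censoring and the outcome. We ask how precisely the effect can be estimated when these models are right, and how much precision remains when they are wrong.

### 1.2 A motivating example

Yang (2018) analysed an HIV cohort with irregular visits, in which 45% of patients dropped out. Starting therapy at time $t$ was assumed to shift the CD4 count at time $\tau$ by
$$(\psi_1+\psi_2t)(\tau-t).\tag{1}$$
Our results, including the lower bounds, cover this effect model.

### 1.3 Structural nested mean models

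Robins (1994) developed efficiency theory for discrete-time SNMMs. Lok (2025) found optimal estimating equations for treatment initiation under homoscedasticity. Lok (2008) introduced the martingale formulation in continuous time.

The model of Yang (2018) restricts the whole conditional distribution of the outcome. However, Theorems 1–3 of that paper use only estimating functions linear in the outcome, although a larger class appears in the proof of its Theorem 1. Nonlinear functions are familiar from discrete-time distribution models (Robins, 1997; Vansteelandt and Joffe, 2014). In continuous-time failure time models, Wang, Liu and Yang (2024) also optimize over a linear subclass. Our references to Yang's theorems follow the arXiv text.

Robustness can be quantified in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), where only bounds on the errors of the working models are known. The doubly robust rate is then optimal for average treatment effects (Jin and Syrgkanis, 2024) and for partially linear mean models with binary treatment (Jin, Mackey and Syrgkanis, 2025). The latter paper improves on that rate when the treatment noise is non-Gaussian and independent of the covariates.

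It is also known that extreme outcomes resist selection bias (Rosenbaum, 2010; D'Haultfœuille and Maurel, 2013). Closest to our work, Ma et al. (2024) obtained logarithmic minimax rates for a Gaussian mean under bounded nonignorable missingness. Without selection bias, Compton and Valiant (2025) and Wang and Gao (2026) studied location estimators that adapt to an unknown density. Our use of order statistics at dyadic ranks is close to the multiscale approach of the latter paper.

### 1.4 Efficiency and robustness theory for continuous-time SNMMs

We improve the two main results of Yang (2018).

*Efficiency.* Theorems 1 and 2 give the influence functions and the efficient score, with dependent censoring. They combine the nonlinear class above with the missing data calculus of Robins, Rotnitzky and Zhao (1994). The information can exceed that of Yang's score by an arbitrarily large factor, and it can be strictly larger even for Gaussian outcomes. Theorem 3 gives an estimator that attains the bound without any outcome model.

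*Robustness.* Let the treatment and censoring hazards have errors $\epsilon_T$ and $\epsilon_C$, with maximum $\epsilon$. Let the outcome regression have standardized error $\eta_0$ before treatment and $\eta_1$ over the whole follow-up. Theorem 4 shows that the minimax rate is
$$\min\Big[\Big\{\sum_{1\le k\le\min(n/2,\,\epsilon^{-2})}\rho(k/n)^2\Big\}^{-1/2},\ \ \sigma\big(n^{-1/2}+\epsilon_T\eta_0+\epsilon_C\eta_1\big)\Big].$$
Here $\sigma$ is the outcome scale and $\rho(q)$ is the hazard rate of the outcome at tail probability $q$. The second term is the doubly robust rate. The first is the precision supplied by roughly $\epsilon^{-2}$ extreme outcomes. The upper and lower bounds match without logarithmic factors.

Section 2 presents the efficiency theory and Section 3 the robustness theory. Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the supplementary material.

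## 2 SNMMs in continuous-time processes

### 2.1 Setup, models, and assumptions

Let $L_t$, $0\le t\le\tau$, be a càdlàg vector of covariates, which may include visit times. Let $T\in(0,\tau]\cup\{\infty\}$ be the time of treatment initiation and $Y$ the outcome at $\tau$. The full record is $W=(\overline L_\tau,T,Y)$.

Put $\Gamma=I(T\le\tau)$, $N_T(t)=I(T\le t)$ and $R(t)=I(T\ge t)$. Let $Z_t$ consist of $t$ and the covariate history strictly before $t$. Let $\overline V_t$ consist of $Z_t$ and the treatment history strictly before $t$. Time integrals are over $[0,\tau]$ unless indicated.

The effect of starting treatment at $t$ is $\psi^{*\top}B(Z_t)$, where $B$ is a known bounded function with values in $\mathbb R^p$. Define
$$X=\Gamma B(Z_T),\qquad H(\psi)=Y-\psi^\top X,\qquad H=H(\psi^*).$$

**Assumption 1 (Location shift and no unmeasured confounding).** The process $M_T(t)=N_T(t)-\int_0^tR(u)\lambda_T(Z_u)\,du$ is a martingale for the filtration generated by $H$ and the covariate and treatment histories. The hazard $\lambda_T$ is bounded and bounded away from zero.

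The martingale condition is equation (9) of Yang (2018), on which that paper bases its likelihood. Every law satisfying it arises from the counterfactual model there: take $Y^{(\infty)}=H$ and $Y^{(t)}=H+\psi^{*\top}B(Z_t)$.

**Assumption 2 (Dependent censoring).** Given $W$, the censoring time $C$ has hazard $\lambda_C(\overline V_t)$, which is bounded and bounded away from zero.

Let $\delta_C=I(C\ge\tau)$ and $K_C(t)=\exp(-\int_0^t\lambda_C\,du)$, and let $M_C$ be the censoring martingale. We observe $n$ independent copies of $O$, which is $W$ if $\delta_C=1$ and $\overline V_C$ otherwise. A subject with $\delta_C=1$ is a *completer*. The results of this section also hold without censoring, on deleting all censoring terms.

Define a finite measure $\nu$ by
$$\int h\,d\nu=E\int h(Z_u,H)R(u)\lambda_T(Z_u)\,du=E\{\Gamma h(Z_T,H)\}.$$
Let $F_z$ be its conditional distribution of the second coordinate given the first. Thus $F_z$ is the law of $H$ given $(Z_u=z,T\ge u)$, and also given $Z_T=z$.

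**Assumption 3 (Finite information).** $EH^2<\infty$ and $E(XX^\top)$ is nonsingular. Each $F_z$ has an absolutely continuous density $f_z$, and $S=-Xf'_{Z_T}(H)/f_{Z_T}(H)$ is square integrable. Here $S=0$ when $X=0$.

A *regular submodel* has two parts. The first is a family of laws of $W$ that satisfies Assumption 1 and is differentiable in quadratic mean at the truth, with $\psi$ differentiable and $\lambda_T$ continuous in supremum norm there. The second is a censoring hazard $\lambda_C(1+\theta^\top r)$ with $r(\overline V_u)$ bounded. The nuisance tangent space $\Lambda$ is the closed span of the observed-data scores of regular submodels that fix $\psi$.

### 2.2 Influence functions

For $h\in L^2(\nu)$, let
$$Gh=\int h(Z_u,H)\,dM_T(u).$$
The map $G$ is an isometry into the mean-zero functions of $W$. Its adjoint is
$$(G^*D)(z,y)=E(D\mid Z_T=z,H=y)-E(D\mid Z_u=z,T\ge u,H=y).\tag{2}$$
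Write $Q_uD=E(D\mid\overline V_u)$, and define
$$\Phi(h,r)=\frac{\delta_C\,Gh}{K_C(\tau)}+\int\frac{r(\overline V_u)}{K_C(u)}\,dM_C(u),\qquad \mathcal BD=D+\int(D-Q_uD)\frac{\lambda_C}{K_C}\,du.$$
Operators act on vectors componentwise. Let $\mathcal H_0$ be the set of $h\in L^2(\nu)$ with $\int h(z,y)\,dF_z(y)=0$ for almost every $z$.

**Theorem 1.** Under Assumptions 1–3, the orthogonal complement of $\Lambda$ among mean-zero functions of $O$ is
$$\Lambda^\perp=\{\Phi(h,QGh):h\in\mathcal H_0\}.$$

Theorem 1 of Yang (2018) retains only $h=c(z)(y-m_z)$, where $m_z$ is the mean of $F_z$.

### 2.3 Semiparametric efficiency score

**Theorem 2 (Efficient score).** Under Assumptions 1–3, the efficient score is $S_{\rm eff}=\Phi(h_{\rm eff},QGh_{\rm eff})$, where, with $\delta=\exp(-\tau\sup\lambda_C)$,
$$h_{\rm eff}=(G^*\mathcal BG)^{-1}G^*S=\delta\sum_{k\ge0}(1-\delta G^*\mathcal BG)^kG^*S.\tag{3}$$
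The series converges geometrically, with ratio at most $1-\delta$. The information $\mathcal I=E(S_{\rm eff}S_{\rm eff}^\top)$ is nonsingular. No regular estimator has asymptotic variance below $\mathcal I^{-1}$, even if both hazards are known.

To compare with Yang's score, let $\sigma_z^2$ be the variance of $F_z$, and put
$$d_z(y)=B(z)-E(X\mid Z_u=z,T\ge u,H=y),\qquad \bar d_z=\int d_z\,dF_z.$$
That score is $Gh_{\rm lin}$ with $h_{\rm lin}=\bar d_z(y-m_z)/\sigma_z^2$. Its information is $\mathcal I_{\rm lin}=\int h_{\rm lin}h_{\rm lin}^\top d\nu$.

**Corollary 1.** Without censoring,
$$h_{\rm eff}(z,y)=-\frac{\partial_y\{d_z(y)f_z(y)\}}{f_z(y)},\qquad \mathcal I-\mathcal I_{\rm lin}=\int(h_{\rm eff}-h_{\rm lin})(h_{\rm eff}-h_{\rm lin})^\top d\nu,$$
where the derivative is weak. If every $F_z$ is Gaussian, then $\mathcal I=\mathcal I_{\rm lin}$ if and only if $d_z(y)=\bar d_z$ almost everywhere.

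**Example 1.** With no covariates and $H$ of density $f$, we get $\mathcal I=\{{\rm var}(H)\int f'^2/f\}\,\mathcal I_{\rm lin}$. The factor is 2 for a Laplace density. For a gamma density of shape $a>2$ it is $a/(a-2)$, which is unbounded.

Time-varying confounding gives a separate gain. Let $L$ be Brownian motion, and let $H$ be $L_\tau$ plus independent normal noise. Take $B=\tau-t$ and $\lambda_T$ strictly increasing in $L_t$. Every $F_z$ is Gaussian. Conditioning on a larger $H$ shifts the future path of $L$ upward, so $d_z$ is strictly decreasing and $\mathcal I>\mathcal I_{\rm lin}$.

### 2.4 Globally efficient estimators

**Assumption 4 (Proportional hazards).** The hazards are $\lambda_{T,0}(t)\exp\{\alpha_T^\top x_T(Z_t)\}$ and $\lambda_{C,0}(t)\exp\{\alpha_C^\top x_C(\overline V_t)\}$. The functions $x_T,x_C$ are known and bounded, and the baseline hazards are twice continuously differentiable on $[0,\tau]$. The partial likelihood estimators of $\alpha_T,\alpha_C$ are root-$n$ consistent.

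The last condition holds under the usual nonsingularity condition of Andersen and Gill (1982). We estimate each baseline hazard by orthogonally projecting the Breslow measure onto the functions that are linear on each of $\lceil n^{1/3}\rceil$ equal intervals.

Following Chamberlain (1987) and Newey (1988), we use a growing number of moment conditions. Fix pairs $(h_j,r_j)$, $j\ge1$, such that $h_j$, $\partial_yh_j$, $\partial_y^2h_j$ and $r_j$ are uniformly bounded. Require their span to be dense in $L^2\times L^2$ for every pair of finite measures. For example, enumerate
$$\big(I(z\in E)\cos(ay+b)/(1+a^2),\ 0\big)\quad\text{and}\quad\big(0,\ I(\overline v\in E')\big),$$
with $a,b$ rational and $E,E'$ in countable generating algebras.

For a bounded function $a(z)$, define
$$\Upsilon_t[a]=\int_0^ta(Z_u)\lambda_T(Z_u)\exp\Big\{\int_u^t\lambda_T(Z_s)\,ds\Big\}du.\tag{4}$$
Split the sample in half. Fit the hazards on one half, and let $\mathbb P_n$ average over the other. Hats indicate fitted hazards.

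1. Let $\tilde\psi$ solve $\mathbb P_n\big[\delta_C\hat K_C(\tau)^{-1}\{X-(1-\Gamma)\hat\Upsilon_\tau[B]\}H(\psi)\big]=0$.
2. Put $J=\lceil\log n\rceil$. Let $\hat\Phi(\psi)$ have entries $\Phi(h_j,r_j)$, $j\le J$, computed with $H(\psi)$ and the fitted hazards.
3. At $\tilde\psi$, compute $\hat b=-\mathbb P_n\partial\hat\Phi/\partial\psi^\top$, $\hat\Sigma=\mathbb P_n\hat\Phi\hat\Phi^\top$ and $\hat\beta=(\hat\Sigma+J^{-1}{\rm Id})^{-1}\hat b$.
4. Form $\tilde\psi+(\hat\beta^\top\hat b)^{-1}\hat\beta^\top\mathbb P_n\hat\Phi(\tilde\psi)$.

Exchange the halves, and let $\hat\psi$ be the average of the two results.

**Theorem 3 (Global efficiency).** At every law satisfying Assumptions 1–4,
$$n^{1/2}(\hat\psi-\psi^*)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}S_{\rm eff}(O_i)+o_p(1).$$
Hence $\hat\psi$ is regular and efficient. Moreover, $\hat\beta^\top\hat b\to\mathcal I$ in probability.

The estimator requires no outcome regression, no density estimate and no solution of (3).

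## 3 Multiple robustness and minimax rates

### 3.1 Setup, models, and assumptions

Theorem 5 of Yang (2018) asserts unbiasedness under a wrong censoring model when the treatment model or the outcome mean model is correct. This can fail even when both are correct.

**Example 2.** Let $B=\tau-t$, and let $H\sim N(0,1)$ be independent of $T$. The only covariate is the sign of $H$, recorded in treated subjects at time $(T+\tau)/2$. The censoring hazard is 1, and it rises to 2 once a positive sign is recorded. With correct treatment and mean models, Yang's full-data estimating function is $(X-EX)H$. A censoring model without covariates gives all completers the same weight, and
$$E\{\delta_C(X-EX)H\}=e^{-\tau}(2\pi)^{-1/2}\,{\rm cov}(X,e^{-X/2})<0.$$

We therefore ask what any estimator can achieve. Assumptions 3 and 4 are now dropped.

Fix $0<\underline\lambda<\bar\lambda$. We are given working hazards $\lambda_T^\circ(Z_t)$ and $\lambda_C^\circ(\overline V_t)$ with values in $[\underline\lambda,\bar\lambda]$. We are also given a working version $m_t^\circ=m^\circ(\overline V_t)$ of $m_t=E(H\mid\overline V_t)$. These functions are treated as fixed, and they may have been fitted on separate data. A superscript $\circ$ marks quantities computed from them.

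**Assumption 5 (Design).** There are a constant $b_0>0$ and finitely many known sets $E_l$ such that:

- (i) $P(\Gamma=1,Z_T\in E_l\mid H)\ge b_0$ for each $l$;
- (ii) for every unit vector $a$, there is an $l$ such that $a^\top B\ge b_0$ throughout $E_l$ or $a^\top B\le-b_0$ throughout $E_l$.

Suppose $B$ is a continuous function of time alone, with linearly independent components. We may then take short time intervals around $p$ times at which the values of $B$ are linearly independent. Since $P(T\ge t\mid H)\ge e^{-\bar\lambda\tau}$, one value of $b_0$ serves for all laws with $\lambda_T\in[\underline\lambda,\bar\lambda]$. We call this a *time design*.

Fix $\kappa>1$ and $\bar\eta\ge1$. Let $f$ be a log-concave density with distribution function $F$ and standard deviation $\sigma$. Write $\|g\|^2=\tau^{-1}E\int g_u^2\,du$. Take radii $\epsilon_T,\epsilon_C\in[0,1]$ and $0\le\eta_0\le\eta_1\le\bar\eta$.

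Let $\mathcal P$ be the class of laws satisfying Assumptions 1, 2 and 5, with hazards in $[\underline\lambda,\bar\lambda]$, for which the marginal density of $H$ lies between $f/\kappa$ and $\kappa f$, and
$$\begin{aligned}\sup|\lambda_T-\lambda_T^\circ|&\le\bar\lambda\epsilon_T,&\qquad \|R(m-m^\circ)\|&\le\sigma\eta_0,\\ \sup|\lambda_C-\lambda_C^\circ|&\le\bar\lambda\epsilon_C,& \|m-m^\circ\|&\le\sigma\eta_1.\end{aligned}$$
No shape or smoothness is imposed on the conditional laws of $H$. A hazard radius of 1 means that the working hazard is arbitrary. Yang (2018) models $m_t$ only before treatment. Holding $m_t^\circ$ fixed after $T$ then gives $\eta_1$ of order one.

Let $\epsilon=\max(\epsilon_T,\epsilon_C)$, and define
$$\rho_-(q)=\frac{f\{F^{-1}(q)\}}q,\qquad\rho_+(q)=\frac{f\{F^{-1}(1-q)\}}q,\qquad\rho=\max(\rho_-,\rho_+),$$
$$\omega_n(\epsilon)=\Big\{\sum_{1\le k\le\min(n/2,\,\epsilon^{-2})}\rho(k/n)^2\Big\}^{-1/2},$$
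$$\mathcal R_n=\min\{\omega_n(\epsilon),\ \sigma(n^{-1/2}+\epsilon_T\eta_0+\epsilon_C\eta_1)\}.$$

In this section and its proofs, constants may depend on $\tau,\underline\lambda,\bar\lambda,\kappa,\bar\eta$, $B$ and the design. This includes the constants implicit in $\lesssim$ and $\asymp$. They never depend on $f$, $n$ or the radii.

### 3.2 Estimators

Split the sample in half and put $w=\delta_C/K_C^\circ(\tau)$. An estimator is set to zero whenever it is undefined.

*Tail estimators.* Let $Y_{(1)}<Y_{(2)}<\cdots$ be the outcomes of the untreated completers in the first half. Given an integer $k_0$, put
$$k_j=2^jk_0,\qquad y_j=Y_{(k_j)},\qquad\hat\rho_j=(y_{j+1}-y_j)^{-1}.$$
Let $j_*$ be the largest $j\ge0$ with $k_j\le\min(\epsilon^{-2},c_*n)$, where $c_*$ is a small constant. Set $j_*=0$ if there is no such $j$. Define
$$\phi(y)=\sum_{j=0}^{j_*}\hat\rho_jI(y\le y_j),\qquad\mathsf I_-=\sum_{j=0}^{j_*}k_j\hat\rho_j^2.$$
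Summing over the second half, let
$$A_l(\psi)=\sum w\Gamma I(Z_T\in E_l)\phi\{H(\psi)\},\qquad A_l^0=\sum w(1-\Gamma)\Upsilon_\tau^\circ[I_{E_l}]\phi(Y).$$
Let $\check\psi_-$ minimize $\mathcal L(\psi)=\max_l|\log\{A_l(\psi)/A_l^0\}|$, which is read as infinite if a sum vanishes. A minimizer exists because $\mathcal L$ takes finitely many values. Reversing the signs of $Y$ and $B$ gives $\check\psi_+$ and $\mathsf I_+$.

*Augmented estimator.* Put $c_s=B(Z_s)+\Upsilon_s^\circ[B]$ and $q_u=\int_{(0,u)}c_s(m_u^\circ-m_s^\circ)\,dM_T^\circ(s)$. Let $\check\psi_0$ be the zero of the sample mean of
$$w\int c_s\{H(\psi)-m_s^\circ\}\,dM_T^\circ(s)+\int\frac{q_u}{K_C^\circ(u)}\,dM_C^\circ(u).\tag{5}$$
This is an augmented inverse probability weighted estimator of the usual kind.

*Selection.* Let $\hat\sigma$ be the interquartile range of the $Y_{(i)}$. Take $\check\psi$ to be $\check\psi_-$, $\check\psi_+$ or $\check\psi_0$, according to which of
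$$\mathsf I_-^{-1/2},\qquad\mathsf I_+^{-1/2},\qquad\hat\sigma(n^{-1/2}+\epsilon_T\eta_0+\epsilon_C\eta_1)$$
is smallest. The construction does not use $f$.

### 3.3 The minimax rate

**Theorem 4 (Exact multiple robustness rate).**

(a) For every $\alpha\in(0,1)$ there are constants $k_0,n_0,c_\alpha$ such that, for all $n\ge n_0$, all working functions, all radii and all log-concave $f$,
$$\sup_{P\in\mathcal P}P\big(|\check\psi-\psi^*|>c_\alpha\mathcal R_n\big)\le\alpha.$$

(b) Consider a time design with $|B(t)|\lesssim\tau-t$, such as (1). Fix constant working hazards in $(\underline\lambda,\bar\lambda)$, and let $m^\circ=\int yf(y)\,dy$. There is $c>0$ such that, for all $n\ge3$, all radii and all log-concave $f$,
$$\inf_{\psi_n}\sup_{P\in\mathcal P}P\big(|\psi_n-\psi^*|\ge c\,\mathcal R_n\big)\ge1/3.$$
The infimum is over all estimators, including those that know $f$.

One estimator can combine efficiency with protection against failure of all the models. Let $\mathcal P(f)$ be the class $\mathcal P$ with the four radius conditions removed.

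**Corollary 2.** There is an estimator $\bar\psi$, using neither $f$ nor the radii, with the following properties for every log-concave $f$.

- (i) It is efficient at every law in $\mathcal P(f)$ that satisfies Assumptions 3 and 4.
- (ii) Uniformly over $\mathcal P(f)$, with probability tending to one,
$$|\bar\psi-\psi^*|\lesssim\frac1{\rho(n^{-1}\log n)}+\frac{\log n}{n^{1/2}}.$$

Thus $\bar\psi$ is uniformly consistent if $\rho(0+)=\infty$. If $\rho(0+)<\infty$, then in the setting of Theorem 4(b) no estimator is uniformly consistent, even with $\epsilon_T=\eta_0=0$ and fixed $\epsilon_C,\eta_1>0$.

The condition $\rho(0+)=\infty$ says that one tail of $f$ is lighter than every exponential.

## 4 Examples

Table 1 evaluates $\omega_n(\epsilon)$ for $n^{-1/2}\le\epsilon\le1$. For smaller $\epsilon$, its order is that of $\omega_n(n^{-1/2})$.

*Table 1. Rates for common densities.*

| Density $f$ | Order of $\rho(q)$ | Order of $\omega_n(\epsilon)$ |
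|---|---|---|
| Laplace, logistic | $1$ | $\epsilon$ |
| Normal | $\{\log(1/q)\}^{1/2}$ | $\epsilon\{\log(en\epsilon^2)\}^{-1/2}$ |
| Gamma, shape $a>2$ | $q^{-1/a}$ | $n^{-1/a}\epsilon^{1-2/a}$ |
| Gamma, shape $2$ | $q^{-1/2}$ | $\{n\log(e/\epsilon)\}^{-1/2}$ |
| Gamma, shape $1\le a<2$ | $q^{-1/a}$ | $n^{-1/a}$ |

For instance, take shape 3 and all radii equal to $n^{-1/10}$. The doubly robust rate is $n^{-1/5}$, whereas the minimax rate is $n^{-11/30}$.

Table 2 covers all eight combinations of the three models in Yang (2018). A correct model has radius zero, a wrong model has radius of order one, and $\eta_1$ is of order one.

*Table 2. Minimax rates under correct and wrong models.*

| Treatment | Censoring | Outcome mean | Rate |
|---|---|---|---|
| correct | correct | either | $\omega_n(0)$ |
| wrong | correct | correct | $\min\{1/\rho(1/n),\ \sigma n^{-1/2}\}$ |
| wrong | correct | wrong | $1/\rho(1/n)$ |
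| either | wrong | either | $1/\rho(1/n)$ |

For normal outcomes, a wrong censoring model alone slows the best rate from $n^{-1/2}$ to $(\log n)^{-1/2}$.

## 5 Discussion

### 5.1 The location-shift assumption

Both improvements use the distributional assumption of Yang (2018). They do not apply when only the conditional mean effect is modelled. The tail estimators rely on the shift holding at extreme outcomes, and their advantage is proved for hazard errors measured in supremum norm.

### 5.2 Other limitations

We treat effects that are linear in $\psi$, with modifiers determined before initiation. Theorem 3 is asymptotic, and we have not studied finite-sample performance. The estimator in Theorem 4 uses the radii. Corollary 2 avoids them, but it does not attain $\mathcal R_n$ at every intermediate radius. Whether full adaptation is possible remains open.

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10.

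Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. Preprint.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

D'Haultfœuille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* 18.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.

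Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint.

Lok, J. J. (2008). Statistical modeling of causal effects in continuous time. *Ann. Statist.* 36.

Lok, J. J. (2025). Optimal precision of coarse structural nested mean models to estimate the effect of initiating ART in early and acute HIV infection. *J. Causal Inference.*

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. Preprint.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* 38.

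Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* 23.

Robins, J. M. (1997). Causal inference from complex longitudinal data. In *Latent Variable Modeling and Applications to Causality.* Springer.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Rosenbaum, P. R. (2010). Design sensitivity and efficiency in observational studies. *J. Amer. Statist. Assoc.* 105.

Skorokhod, A. V. (1965). *Studies in the Theory of Random Processes.* Addison-Wesley.

Vansteelandt, S. and Joffe, M. (2014). Structural nested models and G-estimation: the partially realized promise. *Statist. Sci.* 29.

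Wang, G., Liu, S. and Yang, S. (2024). Continuous-time structural failure time model for intermittent treatment. arXiv:2401.15806.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yang, S. (2018). Structural nested mean models with irregularly spaced longitudinal observations. arXiv:1810.00042. A revised version appeared in *Biometrics* (2022).

# Supplementary material

## S1 Proofs

### S1.1 Preliminary identities

The derivative of $\Upsilon_t[a]$ is $\lambda_T(a+\Upsilon_t[a])$. Hence, pathwise and for any hazard,
$$\int(a+\Upsilon_u[a])\,dM_T(u)=\Gamma a(Z_T)-(1-\Gamma)\Upsilon_\tau[a].\tag{S1}$$
This is a form of the operator inversion in Efron and Johnstone (1990).

Given $W$, the process $M_C$ is a martingale, and $\delta_C/K_C(\tau)=1-\int dM_C/K_C$. Therefore $\Phi(h,r)=Gh-\int(Gh-r)\,dM_C/K_C$. It follows that
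$$E\{\Phi(h,r)\mid W\}=Gh,\qquad E\Phi(h,r)^2=\int h^2d\nu+E\int(Gh-r)^2\frac{\lambda_C}{K_C}\,du.\tag{S2}$$

Next,
$$\Phi(h,QGh)=E(\mathcal BGh\mid O).\tag{S3}$$
Indeed, put $D=Gh$. On $\{\delta_C=1\}$ both sides equal $\mathcal BD$. On $\{C=t<\tau\}$, Assumption 2 shows that conditioning on $O$ amounts to applying $Q_t$. Both sides then equal $Q_tD/K_C(t)-\int_0^tQ_uD\,\lambda_C/K_C\,du$.

Let $W_0$ be $(T,Z_T)$ for treated subjects and $(T,\overline L_\tau)$ for the others. Every $Gh$ is a function of $(W_0,H)$. The martingale condition in Assumption 1 is equivalent to $EGh=0$ for all bounded $h$, so it restricts only the law of $(W_0,H)$.

Call $h$ *smooth* if it and its first two derivatives in $y$ are bounded. For a treated subject, $H$ has density $f_{Z_T}$ given $W_0$. Integration by parts gives $E(S\mid W_0)=0$ and, for smooth $h$,
$$E(S\,Gh)=E(X\,G\partial_yh).\tag{S4}$$
By truncation and $EH^2<\infty$, (S4) also holds for $h=c(z)y$ with $c$ bounded.

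### S1.2 Proof of Theorem 1

Consider a one-dimensional regular submodel with full-data score $s$ and parameter derivative $\dot\psi$. For smooth $h\in\mathcal H_0$, put $D_\theta=\int h\{Z_u,H(\psi_\theta)\}\,dM_T^\theta(u)$. Then $E_\theta D_\theta=0$ and $D_\theta\to Gh$ uniformly, so
$$(E_\theta-E)D_\theta=\theta E(s\,Gh)+o(\theta).$$
Because $h\in\mathcal H_0$, we have $E\int h(Z_u,H)R(\lambda_T^\theta-\lambda_T)\,du=0$. Taylor expansion and (S4) then give $ED_\theta=-\theta\dot\psi^\top E(S\,Gh)+o(\theta)$. Smooth functions are dense in $L^2(\nu)$ and remain smooth after centring under $F_z$. Thus
$$s-\dot\psi^\top S\ \perp\ G\mathcal H_0.\tag{S5}$$

Conversely, let $s$ be bounded, with $Es=0$ and $G^*s=0$. The laws $(1+\theta s)\,dP$ satisfy Assumption 1 with the same $\psi^*$ and $\lambda_T$. Such $s$ are dense in the mean-zero part of $\ker G^*$, because (2) shows that the projection $1-GG^*$ preserves boundedness.

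For bounded $g(z)$, the density $\{1+\theta g(Z_T)\}^\Gamma\exp(-\theta\int gR\lambda_T\,du)$ changes the hazard to $\lambda_T(1+\theta g)$, by Girsanov's theorem in the filtration of Assumption 1. Its score is $Gg$. The functions of $z$ alone form the orthogonal complement of $\mathcal H_0$. Hence the full-data nuisance tangent space is $(G\mathcal H_0)^\perp$.

Observed-data scores are conditional expectations of scores for $(W,C)$ (Bickel et al., 1993). They therefore have the form $E(s\mid O)+\int r\,dM_C$. So $\varphi\in\Lambda^\perp$ if and only if $E(\varphi\mid W)=Gh$ for some $h\in\mathcal H_0$ and $\varphi$ is orthogonal to every $\int r\,dM_C$. By (S2) and (S3), $\Phi(h,QGh)$ has both properties.

For any such $\varphi$, put $\varphi_1=\varphi-\Phi(h,QGh)$. Then $E(\varphi_1\mid W)=0$. Apply (S1) to the censoring process. It gives a square-integrable $r$ with $\int r\,dM_C=\varphi_1$ on $\{\delta_C=0\}$. The difference between the two sides is $\delta_C$ times a function of $W$ and has conditional mean zero, so it vanishes. Thus $\varphi_1$ is orthogonal to itself, and $\varphi_1=0$. ∎

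### S1.3 Proofs of Theorem 2 and Corollary 1

First, we construct submodels that move $\psi$. Let $s$ be a bounded vector with $Es=0$ and $G^*s=0$. Put $s_0=E(s\mid W_0,H)$ and $s_1=s-s_0$, so that $G^*s_0=0$. Draw $(W_0,H)$ from $(1+\theta^\top s_0)\,dP$ and set $Y=H+(\psi^*+\theta)^\top X$. Draw the rest of $W$ from its original conditional law given $(W_0,Y)$, tilted by $1+\theta^\top s_1$. Here we fix a version of this conditional law for all $(w_0,y)$ and use it to define $s_0$.

This family satisfies Assumption 1 with parameter $\psi^*+\theta$ and the same hazard. Translation of $f_z^{1/2}$ by $\theta^\top B(z)$ is differentiable in $L^2(dy)$. Its squared difference quotients are bounded in integral by $|B(z)|^2\int f_z'^2/(4f_z)$, which is integrable by Assumption 3. Dominated convergence and the $L^2$ continuity of translation show that the family is differentiable in quadratic mean, with score $S+s$.

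Second, $\mathcal B$ is self-adjoint, and
$$E(D\,\mathcal BD)=ED^2+E\int{\rm var}(D\mid\overline V_u)\frac{\lambda_C}{K_C}\,du.$$
Bounding the variance by $E(D^2\mid\overline V_u)$ shows that this lies between $ED^2$ and $E\{D^2/K_C(\tau)\}$. Thus $1\le G^*\mathcal BG\le\delta^{-1}$, which justifies (3).

For $g=g(z)$ we have $Gg-Q_uGg=\int_{[u,\tau]}g\,dM_T$. Fubini's theorem gives $\mathcal BGg=G(g/K_C)$, and $K_C(u)$ is a function of $Z_u$ on $\{T\ge u\}$. So $G^*\mathcal BG$ preserves $\mathcal H_0^\perp$, and hence $\mathcal H_0$. Also $G^*S\in\mathcal H_0$, since $E(S\mid W_0)=0$. Therefore $h_{\rm eff}\in\mathcal H_0$ and $S_{\rm eff}\in\Lambda^\perp$.

Third, $s=\mathcal BGh_{\rm eff}-S$ has mean zero and satisfies $G^*s=0$. By (S3), $S_{\rm eff}-E(S\mid O)=E(s\mid O)\in\Lambda$. So $S_{\rm eff}$ is the efficient score. Approximating $s$ by bounded elements of $\ker G^*$ shows that $S_{\rm eff}$ is a limit of scores of the submodels above, in which both hazards are fixed. The convolution theorem in these submodels gives the variance bound.

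If $a^\top S_{\rm eff}=0$, then $a^\top G^*S=0$. Apply (S4) with $h=(B+\Upsilon[B])y$ and use (S1). This gives $a^\top E(XX^\top)=0$, so $a=0$. Hence $\mathcal I$ is nonsingular.

For Corollary 1, we have $\mathcal B=1$ and $d=G^*X$. Then (S4) reads $\int h_{\rm eff}h\,d\nu=\int d\,\partial_yh\,d\nu$, which is the weak derivative formula. Taking $h=c(z)y$ gives $\int h_{\rm eff}(y-m_z)\,dF_z=\bar d_z$. So $h_{\rm lin}$ is the projection of $h_{\rm eff}$ onto the functions $c(z)(y-m_z)$, and the information identity follows. For Gaussian $F_z$, equality means $(d_zf_z)'=\bar d_zf_z'$. By integrability this is equivalent to $d_z=\bar d_z$. ∎

### S1.4 Proof of Theorem 3

Expectations below hold the fitted hazards fixed. The symbol $\tilde O_p$ hides powers of $\log n$, and $\|g\|^2=\tau^{-1}E\int g_u^2\,du$.

*Step 1: the hazards.* For either hazard, $\Delta=\hat\lambda-\lambda$ satisfies
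$$\sup|\Delta|=o_p(1),\qquad\|\Delta\|=O_p(n^{-1/3}),\qquad E\int g_n\Delta\,du=O_p(n^{-1/2}\|g_n\|)\tag{S6}$$
for any sequence of processes $g_n$ not depending on the sample.

To prove this, first use the true regression coefficient in the Breslow estimator. Every risk set contains the untreated completers, so with probability tending to one all risk sets exceed a fixed multiple of $n$. Stopped if this fails, the Breslow error is a martingale $\mu$ with $d\langle\mu\rangle/du=O(1/n)$.

Let $\Pi$ be the projection of Section 2.4, whose range has dimension $O(n^{1/3})$. Expanding in an orthonormal basis gives $\int(\hat\lambda_0-\Pi\lambda_0)^2=O_p(n^{-2/3})$. For nonrandom $g(u)$,
$$\int g(\hat\lambda_0-\Pi\lambda_0)\,du=\int\Pi g\,d\mu=O_p(n^{-1/2}\|g\|).$$
Also $\sup|\Pi\lambda_0-\lambda_0|=O(n^{-2/3})$. On the range of $\Pi$, the supremum norm is at most $O(n^{1/6})$ times the $L^2$ norm. Taking $g(u)=E\{g_n(u)e^{\alpha^\top x(u)}\}$ proves (S6) with the true coefficient.

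In particular, the Breslow masses of the intervals are uniformly $O_p(n^{-1/3})$. Estimating the coefficient multiplies all Breslow jumps and relative risks by factors that are uniformly $1+O_p(n^{-1/2})$. This changes $\hat\lambda$ by $O_p(n^{-1/2})$ uniformly, so (S6) still holds.

*Step 2: approximation.* Let $\Phi$ be the vector of $\Phi(h_j,r_j)$, $j\le J$, at the true parameters. Put $\Sigma=E\Phi\Phi^\top$ and $b=-E\,\partial\Phi/\partial\psi^\top$. By (S2)–(S4), the $j$th row of $b$ is
$$E(Gh_j\,S^\top)=E\{Gh_j\,(\mathcal BGh_{\rm eff})^\top\}=E\{\Phi(h_j,r_j)S_{\rm eff}^\top\}.$$
Hence $\beta=(\Sigma+J^{-1}{\rm Id})^{-1}b$ minimizes $E|\beta^\top\Phi-S_{\rm eff}|^2+J^{-1}|\beta|^2$.

By (S2), the $L^2$ norm of $\Phi(h,r)$ is equivalent to $\|h\|_{L^2(\nu)}+\|r\|$. Density of the span therefore makes the minimum tend to zero. So $\beta^\top\Phi\to S_{\rm eff}$ in $L^2$, $|\beta|=o(J^{1/2})$ and $\beta^\top b\to\mathcal I$.

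Write $\beta^\top\Phi=\Phi(h^J,r^J)$ and $\bar h^J(z)=\int h^J\,dF_z$. Norm equivalence gives $h^J\to h_{\rm eff}$ and $r^J\to QGh_{\rm eff}$. Thus
$$\|R\bar h^J\|+\|QGh^J-r^J\|\to0.\tag{S7}$$

*Step 3: bias.* Given $W$, the mean of $\beta^\top\hat\Phi(\psi^*)$ is
$$e^{\int\Delta_C}\Big(Gh^J-\int h^JR\Delta_T\,du\Big)-\int r^Je^{\int_0^u\Delta_C}\Delta_C\,du.$$
Expanding the exponentials and using (S6) and (S7),
$$E\beta^\top\hat\Phi(\psi^*)=-E\int\bar h^JR\Delta_T\,du+E\int(Q_uGh^J-r^J)\Delta_C\,du+\tilde O_p(n^{-2/3})=o_p(n^{-1/2}).$$

*Step 4: expansion.* By (S1), the equation for $\tilde\psi$ is unbiased at the true hazards, and its slope converges to $-E(XX^\top)$. With (S6) and $EH^2<\infty$, this gives $\tilde\psi-\psi^*=O_p(n^{-1/3})$.

With probability tending to one, the entries of $\hat\Phi$ and their first two derivatives in $\psi$ are uniformly bounded. Estimating the hazards changes them by at most a constant times $\int(R|\Delta_T|+|\Delta_C|)\,du$. Consequently $\hat b-b$, $\hat\Sigma-\Sigma$, $\hat\beta-\beta$ and $\mathbb P_n\hat\Phi(\psi^*)$ are all $\tilde O_p(n^{-1/3})$. By sample splitting, $(\mathbb P_n-E)\{\hat\Phi(\psi^*)-\Phi\}=\tilde O_p(n^{-5/6})$.

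Taylor expansion now shows that the error of the half-sample estimator is
$$(\hat\beta^\top\hat b)^{-1}\beta^\top\mathbb P_n\hat\Phi(\psi^*)+\tilde O_p(n^{-2/3})=\mathcal I^{-1}\mathbb P_nS_{\rm eff}+o_p(n^{-1/2}).$$
Averaging over the halves proves the expansion. Regularity follows from (S5) and Le Cam's third lemma. ∎

### S1.5 Log-concave densities

Put $\ell=f\circ F^{-1}$. Since $\ell'\{F(y)\}=(\log f)'(y)$ almost everywhere, $\ell$ is concave and positive on $(0,1)$. So $\ell(q)/q$ is nonincreasing and $\ell(q)/(1-q)$ is nondecreasing. This gives the following facts and their mirror images.

- (L1) $\rho_-$ is nonincreasing, and $\ell(q)/4\le\ell(q')\le(q'/q)\ell(q)$ for $q\le q'\le3/4$.
- (L2) $|(\log f)'|\le\rho(q)$ almost everywhere on $\{q\le F\le1-q\}$.
- (L3) $\log F$ is concave with derivative $\rho_-(F)$. Hence $F(y+\theta)\le F(y)\exp[\theta\rho_-\{F(y)\}]$ for all real $\theta$.

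We also use $\sup f\le1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).

The next lemma shows that a small shift can be imitated by a bounded reweighting. The construction resembles the clipped likelihood ratios of Huber (1965). Write $f_\theta=f(\cdot-\theta)$, let $F_\theta$ be its distribution function, and put ${\rm Hel}^2(f_1,f_2)=\int(f_1^{1/2}-f_2^{1/2})^2$.

**Lemma S1.** Let $n\ge3$, and suppose $s=|\theta|/\omega_n(\epsilon)$ is below a small universal constant. There is a function $g$, jointly measurable in $(\theta,y)$, such that
$$\int gf=0,\qquad\sup|g|\lesssim s\epsilon,\qquad\Big|\int ygf\Big|\lesssim|\theta|,\qquad{\rm Hel}^2\{f_\theta,(1+g)f\}\lesssim s/n.$$

*Proof.* Let $k=\lfloor\min(n/2,\epsilon^{-2})\rfloor$ and $q=k/n$. Since $\rho$ is nonincreasing,
$$|\theta|\rho(1/n)\le s,\qquad|\theta|\rho(q)\le sk^{-1/2},\qquad\theta^2\int_{1/n}^q\rho^2\le s^2/n.\tag{S8}$$
For $1/n\le q'\le1/2$, (L1) gives $\rho(q'/2)\le8\rho(q')$. It also gives
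$$F^{-1}(q')-F^{-1}(q'/2)\ge\frac{\log2}{8\rho(q')}\ge|\theta|,$$
and likewise on the right. By (L2),
$$|f_\theta/f-1|\lesssim|\theta|\rho(q')\quad\text{on }\{q'\le F\le1-q'\}.\tag{S9}$$

Let $y_-=F^{-1}(q)$ and $y_+=F^{-1}(1-q)$. Define $1+g$ to be $f_\theta/f$ on $[y_-,y_+]$, $F_\theta(y_-)/q$ to the left, and $\{1-F_\theta(y_+)\}/q$ to the right. Then $\int gf=0$. The same argument with (L3) bounds $|g|$ on the two tails by constants times $|\theta|\rho_\pm(q)$. So $\sup|g|\lesssim sk^{-1/2}$.

The distribution function of $(1+g)f$ equals $F_\theta$ on $[y_-,y_+]$ and $(1+g)F$ to the left. Also $\int|F_\theta-F|=|\theta|$, and $\int_{-\infty}^{y_-}F\le q/\rho_-(q)$ by (L3). With the mirror bound, this gives $|\int ygf|\lesssim|\theta|$.

The two densities agree on $[y_-,y_+]$. The left tail contributes at most
$$2q\sup g^2+2\int_{-\infty}^{y_-}(f_\theta^{1/2}-f^{1/2})^2$$
to the squared Hellinger distance. The first term is $\lesssim s^2/n$. So is the part of the integral above $y_0=F^{-1}(1/n)$, by (S8) and (S9). By unimodality, the remaining part is at most
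$$\int_{-\infty}^{y_0}|f_\theta-f|\le2|\theta|\sup_{y\le y_0+|\theta|}f(y)\lesssim|\theta|\,\ell(1/n)\le s/n.$$
Here we used (L1) and $F(y_0+|\theta|)\le2/n$. The right tail is symmetric.

If $\epsilon^{-2}\le n/2$, then $k^{-1/2}\lesssim\epsilon$ and the proof is complete. Otherwise $\sup g^2\lesssim s^2/n$, and we may replace $g$ by zero. ∎

### S1.6 Proof of Theorem 4(a)

**Lemma S2.** Let $v\ge1$, and suppose $k_0/v^2$ and $n/k_0$ exceed a large constant. With probability $1-O(v^{-2})$,
$$\hat\rho_j\asymp\rho_-(k_j/n)\quad(0\le j\le j_*),\qquad|\check\psi_--\psi^*|\lesssim(k_0/\mathsf I_-)^{1/2}.$$
The constants do not depend on $v$ or $k_0$, and the conditions on $m^\circ$ are not needed.

*Proof. Step 1: the knots.* The function $\Psi_0(y)=P(Y\le y,\Gamma=0,\delta_C=1)$ has density $\asymp f$, because the hazards are bounded. Let $n_1$ be the size of the first half. The number of its untreated completers with $\Psi_0(Y)\le a/n_1$ is binomial with mean $a$, provided $a/n_1\le\Psi_0(\infty)$.

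Apply Chebyshev's inequality at $a=(1\pm1/4)k_j$. For small $c_*$, we obtain
$$3k_j/4\le n_1\Psi_0(y_j)\le5k_j/4\qquad(0\le j\le j_*+1),$$
except with probability $O(\sum_jk_j^{-1})=O(k_0^{-1})$. On this event,
$$F(y_j)\asymp F(y_{j+1})-F(y_j)\asymp k_j/n\quad(j\le j_*),\qquad F(y_{j_*+1})\le1/4.$$
Then (L1) gives $\hat\rho_j\asymp\rho_-\{F(y_j)\}\asymp\rho_-(k_j/n)$. From now on, condition on such a first half.

Write $\mathsf I=\mathsf I_-$, $\mathsf A=\sum_jk_j\hat\rho_j$ and $\zeta=\mathsf I^{1/2}/\mathsf A$. The Cauchy–Schwarz inequality and $\mathsf A^2\ge k_0\mathsf I$ give
$$(2k_{j_*})^{-1/2}\le\zeta\le k_0^{-1/2}.\tag{S10}$$

*Step 2: means and variances.* Let $\tilde A_l(\theta)=\sum w\Gamma I(Z_T\in E_l)\phi(H-\theta)$, which is nondecreasing in $\theta$. Its mean is
$$a_l(\theta)=(n-n_1)\sum_j\hat\rho_j\Psi_l(y_j+\theta),\qquad\Psi_l(y)=E\{w\Gamma I(Z_T\in E_l,H\le y)\}.$$
By Assumption 5(i), $\Psi_l$ has density $\asymp f$. Hence $a_l(0)\asymp\mathsf A$.

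If the true hazards were used, (S1) would give $EA_l^0=a_l(0)$. Using the working hazards multiplies $w$ and $\Upsilon_\tau[I_{E_l}]$ by factors $e^{O(\epsilon)}$. All summands are nonnegative, so for a constant $c_1$,
$$|\log\{EA_l^0/a_l(0)\}|\le c_1\epsilon.\tag{S11}$$

Whenever $F(y_j+\theta)\lesssim F(y_j)$ for all $j$,
$${\rm var}\,\tilde A_l(\theta)\lesssim\sum_{i\le j}k_i\hat\rho_i\hat\rho_j=\sum_{i\le j}2^{-(j-i)/2}(k_i^{1/2}\hat\rho_i)(k_j^{1/2}\hat\rho_j)\lesssim\mathsf I.\tag{S12}$$
The same bound holds for $A_l^0$.

*Step 3: response to a shift.* Put $x=2c_1\epsilon+5v\zeta$. This is bounded by a constant, since $v\zeta\le1$. We claim that for each $l$ there are $\theta_\pm\ge0$ with
$$a_l(\pm\theta_\pm)=e^{\pm x}a_l(0),\qquad\theta_\pm\lesssim x\mathsf A/\mathsf I,\qquad F(y_j+\theta_+)\lesssim F(y_j).\tag{S13}$$

By (L1), $f\ge f(y_j)/4$ between $y_j$ and $F^{-1}(3/4)$. Also $(\log\Psi_l)'\gtrsim f/F\gtrsim\hat\rho_j$ on the support to the left of $y_j$. So, for some $c>0$,
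$$\Psi_l(y_j+\theta)\ge(1+c\theta\hat\rho_j)\Psi_l(y_j),\qquad\Psi_l(y_j-\theta)\le e^{-c\theta\hat\rho_j}\Psi_l(y_j)\tag{S14}$$
whenever $0\le\theta\hat\rho_j\le n/k_j$. Take $\theta=c_2x\mathsf A/\mathsf I$, with $c_2$ a large constant.

If $j_*=0$, then $\theta\hat\rho_0=c_2x\le n/k_0$. Now (S14) gives $a_l(\theta)\ge e^xa_l(0)$ and $a_l(-\theta)\le e^{-x}a_l(0)$. Continuity supplies $\theta_\pm\le\theta$. The last part of (S13) follows from $F\asymp\Psi_l$.

If $j_*\ge1$, then $\epsilon\le k_{j_*}^{-1/2}\lesssim\zeta$ by (S10), so $x\lesssim v\zeta$. Hence $\theta\hat\rho_j\lesssim c_2vk_0^{-1/2}$, which makes $\theta\hat\rho_j\le1$ when $k_0/v^2$ is large. Summing (S14) gives
$$|a_l(\pm\theta)-a_l(0)|\gtrsim\theta\mathsf I=c_2x\mathsf A.$$
Again $\theta_\pm\le\theta$ exist when $c_2$ is large. The last part of (S13) follows from (L3).

*Step 4: localization.* Consider the finitely many variables $A_l^0$, $\tilde A_l(0)$ and $\tilde A_l(\pm\theta_\pm)$. Their means are $\asymp\mathsf A$. By (S12), each is within a factor $e^{v\zeta}$ of its mean, except with probability $O(v^{-2})$. On that event, (S11) gives $\mathcal L(\psi^*)\le c_1\epsilon+2v\zeta$.

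Suppose $b_0|\psi-\psi^*|$ is at least as large as all the $\theta_\pm$. By Assumption 5(ii), for some $l$ either $A_l(\psi)\ge\tilde A_l(\theta_+)$ or $A_l(\psi)\le\tilde A_l(-\theta_-)$. In both cases
$$\mathcal L(\psi)\ge x-c_1\epsilon-2v\zeta=c_1\epsilon+3v\zeta>\mathcal L(\psi^*).$$
Thus $|\check\psi_--\psi^*|\lesssim(x/\zeta)\mathsf I^{-1/2}$. In both cases of Step 3, $x/\zeta\lesssim k_0^{1/2}$. ∎

Now fix $v$ and $k_0$ according to $\alpha$, and allow constants to depend on them. Then $k_{j_*}\asymp\min(n/2,\epsilon^{-2})$. Grouping terms dyadically and using (L1),
$$\mathsf I_\pm\asymp\sum_{1\le k\le\min(n/2,\,\epsilon^{-2})}\rho_\pm(k/n)^2.$$
So, on the events of Lemma S2 and its mirror image, the errors of $\check\psi_\pm$ are $\lesssim\mathsf I_\pm^{-1/2}$, and $\min_\pm\mathsf I_\pm^{-1/2}\asymp\omega_n(\epsilon)$.

Next consider $\check\psi_0$. By (S1), the slope of (5) is $-wXX^\top$. This is bounded, and the eigenvalues of $E(wXX^\top)$ are bounded below by Assumption 5. At $\psi^*$, the second moment of (5) is $\lesssim E\int(H-m_u^\circ)^2du\lesssim\sigma^2$.

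Put $D=\int c_s(H-m_s^\circ)\,dM_T^\circ(s)$. Conditioning on $W$ shows that the mean of (5) at $\psi^*$ is
$$ED+E\int(D-q_u)\frac{K_C(u)}{K_C^\circ(u)}(\lambda_C^\circ-\lambda_C)\,du.\tag{S15}$$
By Assumption 1,
$$|ED|=\Big|E\int c_s(m_s-m_s^\circ)R(\lambda_T-\lambda_T^\circ)\,ds\Big|\lesssim\sigma\epsilon_T\eta_0.$$
Moreover,
$$D-q_u=(H-m_u^\circ)\int_{(0,u)}c_s\,dM_T^\circ(s)+\int_{[u,\tau]}c_s(H-m_s^\circ)\,dM_T^\circ(s).$$
Condition on $\overline V_u$. The first term contributes $O(\sigma\epsilon_C\eta_1)$ to (S15). The second contributes $O(\sigma\epsilon_C\epsilon_T\eta_0)$, by the calculation for $ED$. Chebyshev's inequality gives
$$|\check\psi_0-\psi^*|\lesssim\sigma(n^{-1/2}+\epsilon_T\eta_0+\epsilon_C\eta_1)$$
with probability at least $1-\alpha/4$ for large $n$.

Finally, the outcome density of untreated completers is $\asymp f$. Its quantiles at any two fixed distinct levels differ by $\asymp\sigma$, by Chebyshev's inequality and $\sup f\le1/\sigma$. Hence $\hat\sigma\asymp\sigma$ with probability tending to one, uniformly.

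Thus, with probability at least $1-\alpha$, each of the three estimators has error at most a constant times its selection criterion, and the smallest criterion is $\asymp\mathcal R_n$. ∎

### S1.7 Proof of Theorem 4(b)

By an affine change of scale, assume $f$ has mean 0 and variance 1. Let $c_0$ be a small constant, and put $\psi^{(1)}=(c_0\mathcal R_n,0,\dots,0)^\top$ and $\theta_t=\psi^{(1)\top}B(t)$.

Under the law $P_1$, the parameter is $\psi^{(1)}$. The variables $H\sim f$, $T$ and $C$ are independent, with the working hazards. There are two independent uniform covariates, independent of everything else. The first is recorded at baseline, and the second at time $(T+\tau)/2$ in treated subjects. Then $P_1\in\mathcal P$. We construct laws with parameter zero whose mixture is hard to distinguish from $P_1$.

*Step 1: the target reweighting.* Apply Lemma S1 to $\theta_t$. It gives $g_t$, with $\mu_t=\int yg_tf$, such that $\int g_tf=0$ and
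$$\sup|g_t|\lesssim c_0\epsilon(\tau-t),\qquad|\mu_t|\lesssim c_0\mathcal R_n(\tau-t),\qquad{\rm Hel}^2\{f_{\theta_t},(1+g_t)f\}\lesssim c_0/n.\tag{S16}$$
Let $\chi(y)=\{{\rm sgn}(y)-\int{\rm sgn}\cdot f\}/\int|y|f$. Since $f\le1$, we have $\int|y|f\ge1/4$ and so $|\chi|\le8$. Also $\int\chi f=0$ and $\int y\chi f=1$. Therefore $\tilde g_t=g_t-\mu_t\chi$ satisfies
$$\int\tilde g_tf=\int y\tilde g_tf=0,\qquad\sup|\tilde g_t|\le9\sup|g_t|.$$

*Step 2: a latent variable.* Under a reference law, draw $H\sim f$. Independently choose one of four equally likely types: *early* or *late*, and *pair* or *sign*. Let $U$ consist of the type and a mark defined as follows.

For a pair type, the mark is $(H_-,H_+)$ with $H_-<0<H_+$. The coordinate with the same sign as $H$ equals $H$. The other is drawn from the density proportional to $|y|f(y)$ on the opposite half-line. This is the two-point representation of Skorokhod (1965). The normalizing constants on the two half-lines agree. So, given the pair, $H$ equals $H_+$ or $H_-$ with odds $|H_-|:H_+$, and $E(H\mid U)=0$.

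Put $z_t=\int_0^\infty y\tilde g_tf\big/\int_0^\infty yf$. Because $\int y\tilde g_tf=0$, the drawn coordinate gives $\tilde g_t$ mean $z_t$ on either half-line. Hence, within a pair type,
$$E\{\tilde g_t(H_-)+\tilde g_t(H_+)-z_t\mid H\}=\tilde g_t(H).\tag{S17}$$

For a sign type, the mark is $\xi\in\{-1,1\}$ with $E(\xi\mid H)=e\chi(H)$. Here $e=\eta_0/(8\bar\eta)$ for the early type and $e=\eta_1/(8\bar\eta)$ for the late type. Then $E(H\mid U)=e\xi$.

Define $\varphi_t(U)$ as follows, breaking ties arbitrarily.

- On the early pair type if $\epsilon_T\ge\epsilon_C$, and on the late pair type otherwise, set $\varphi_t=4\{\tilde g_t(H_-)+\tilde g_t(H_+)-z_t\}$.
- Compare $\epsilon_T\eta_0$, $\epsilon_C\eta_1$ and $n^{-1/2}$. If the first is largest, set $\varphi_t=4\mu_t\xi/e$ on the early sign type. If the second is largest, do so on the late sign type.
- In all other cases, set $\varphi_t=0$.

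Let $\varphi_t^T=\varphi_tI({\rm early})$ and $\varphi_t^C=\varphi_tI({\rm late})$. By (S16) and the definition of $\mathcal R_n$,
$$|\varphi_t^T|\lesssim c_0\epsilon_T(\tau-t),\qquad|\varphi_t^C|\lesssim c_0\epsilon_C(\tau-t).\tag{S18}$$
Let $g_t^T(H)$ and $g_t^C(H)$ be their conditional means given $H$. Each has mean zero. By (S17), their sum is $g_t$, except when $n^{-1/2}$ is largest. In that case the sum is $\tilde g_t$, and $\mu_t^2\lesssim c_0^2/n$. So in all cases
$${\rm Hel}^2\{f_{\theta_t},(1+g_t^T+g_t^C)f\}\lesssim c_0/n.\tag{S19}$$

*Step 3: a law with no treatment effect.* Add to the reference law an independent $T$ with the working hazard, and let $p^\circ$ be its density on $(0,\tau]$. Reweight the law of $(H,U,T)$ by $1+\Gamma\varphi_T^T(U)$, which has mean one. Set $Y=H$.

The baseline covariate reveals $U$ for early types, and only the word "late" for the others. In treated subjects, a second covariate reveals $U$ at time $(T+\tau)/2$. Define censoring by
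$$K_C(u)=K_C^\circ(u)\{1+\Gamma a_T(u)\varphi_T^C(U)\},\qquad a_t(u)=\frac{(2u-t-\tau)_+}{\tau-t}.$$

We check that this law belongs to $\mathcal P$ when $c_0$ is small.

- Given $H$ and the baseline covariate, the treatment hazard is
$$\frac{p^\circ(t)(1+\varphi_t^T)}{e^{-\tau\lambda_T^\circ}+\int_t^\tau p^\circ(s)(1+\varphi_s^T)\,ds}=\lambda_T^\circ\{1+O(c_0\epsilon_T)\}.$$
It is determined by the baseline covariate, so Assumption 1 holds with parameter zero.
- The censoring hazard depends only on the recorded past. By (S18) it is $\lambda_C^\circ+O(c_0\epsilon_C)$.
- The law of $H$ given $(U,T)$ is its reference law given $U$. Also $E(H\mid{\rm late},T)=0$. Thus $|m_u|\le\eta_0$ before treatment and $|m_u|\le\eta_1$ throughout.
- The density of $H$ is $f\{1+O(c_0)\}$.

Under this law, for $t,u\le\tau$,
$$P(T\in dt,H\in dy,C\ge u)=p^\circ(t)K_C^\circ(u)f(y)\{1+g_t^T(y)+a_t(u)g_t^C(y)\}\,dt\,dy.$$
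On $\{T=\infty\}$, the joint law of $(H,C)$ is the same as under $P_1$. Integrating over $y$ shows that $(T,\min(C,\tau))$ has the same law as under $P_1$.

So the two laws of $O'=(T,\min(C,\tau),\delta_CY)$ differ only in the outcome density of treated completers. By (S19), their squared Hellinger distance is $\lesssim c_0/n$. For small $c_0$, their $n$-fold products are within $1/4$ in total variation.

*Step 4: hiding the latent variable.* We relabel the covariates at random, following the idea of Robins and Ritov (1997). Encode each of the two revealed variables, together with an independent uniform, by a Borel injection into $[0,1)$. The codes have atomless laws.

Divide $[0,1)$ into $N$ equal cells. Permute the cells uniformly at random, and rotate each by an independent uniform amount. Apply independent bijections of this kind to the two codes, using the same bijections for all subjects. For each realization, the covariates carry the same information as before. The resulting law therefore lies in $\mathcal P$ and has parameter zero.

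Given codes in distinct cells, their $n$ images are distributed as independent uniforms conditioned to lie in distinct cells. This distribution does not depend on the codes or on the $O_i'$. As $N\to\infty$, the probability that two codes, or two independent uniforms, share a cell tends to zero. So, under the mixture over bijections, the covariates approach uniforms independent of $(O_1',\dots,O_n')$ in total variation.

The observed data are functions of $O'$ and the two covariates. For large $N$, the mixture is therefore within $1/3$ of $P_1^n$ in total variation. Le Cam's testing inequality shows that any estimator errs by at least $c_0\mathcal R_n/2$ with probability at least $1/3$, under $P_1$ or under some member of the mixture. ∎

### S1.8 Proof of Corollary 2

Use constant working hazards, $\epsilon=1$ and $k_0=\lceil\log n\rceil$, so that $j_*=0$. Let $\check\psi$ now be the tail estimator with the larger value $\hat\rho$ of $\hat\rho_0$. Apply Lemma S2 with $v^2$ a small multiple of $k_0$. Uniformly over $\mathcal P(f)$, with probability $1-O(1/\log n)$,
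$$|\check\psi-\psi^*|\le c_3/\hat\rho,\qquad\hat\rho\asymp\rho(n^{-1}\log n),$$
where $c_3$ does not depend on $f$.

Set $\bar\psi=\hat\psi$ if $|\hat\psi-\check\psi|\le c_3/\hat\rho+n^{-1/2}\log n$, and $\bar\psi=\check\psi$ otherwise. The triangle inequality gives (ii). Under Assumptions 3 and 4, Theorem 3 gives $\bar\psi=\hat\psi$ with probability tending to one, which proves (i).

If $\rho(0+)<\infty$ and $\epsilon_C,\eta_1>0$ are fixed, then $\mathcal R_n$ is bounded away from zero. The final claim follows from Theorem 4(b). ∎
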